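# Randomized SAT-Based Invariant Inference in Time Polynomial in the Size and Gap of a Primal-Dual Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsukada, Unno, Padon and Shoham showed that many verification algorithms are primal-dual procedures for a suitable Lagrangian. We ask whether duality makes verification provably easier. A short proof alone does not: deciding whether a short inductive invariant exists is $\Sigma_2^P$-complete, so even a SAT oracle is not expected to suffice.

We pair an invariant with a primal certificate showing that certain states cannot be left out of it. The *gap* of the pair is the length of a longest simple path through the remaining states of the invariant. For transition systems given by circuits, we give a randomized procedure with a SAT oracle that finds a safe $(g+1)$-inductive invariant whenever a pair of gap $g$ exists. Its expected time is polynomial in $g$ and in the sizes of the system, the predicate language and the pair. In particular, if the reachable states of a safe system, and traces leading to them, have small circuits, then an inductive invariant is found in expected polynomial time, even when the traces are exponentially long. Every black-box procedure needs time $\Omega(g)$.

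We extend the theorem to linear integer arithmetic, including termination, and at gap zero to Horn clauses. The same procedure infers invariants under the backwards fence condition in time polynomial in their DNF size, removing the dependence on CNF size. It also solves succinct well-founded games whose winning regions and winning strategies have small circuits.

## 1 Introduction

In optimization, duality is a source of efficient algorithms as well as a way of describing them. In verification, Tsukada et al. [22] developed the descriptive side. They showed that CEGAR, ICE learning [13], primal-dual Houdini [18], termination provers and quantified arithmetic solvers are instances of one procedure, parameterized by a Lagrangian. Their termination argument enumerates a finite layer of candidate proofs, which may take exponentially many steps in the size of the proof.

There is a reason for this. Feldman et al. [8] proved that the existence of a polynomial-length invariant is $\Sigma_2^P$-complete. They also proved that algorithms based on Hoare queries, such as IC3/PDR, need exponentially many queries in the worst case. The polynomial bounds we know of for SAT-based inference restrict the shape of the invariant, or require its boundary to lie a few transitions from the initial or bad states [9, 10, 11].

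This paper shows that the hardness disappears when the invariant is nearly matched by a primal solution. Consider a system with three $\ell$-bit registers that starts with $x=y=0$ and repeatedly executes
$$(a,x,y)\;\to\;(a,\;x+1,\;y+a)\pmod{2^\ell}.$$
The invariant $y=ax$ bounds the reachable states from above. The function $i\mapsto(a,i,ai)$ bounds them from below, since it gives the $i$-th state of a trace to each of them. The traces are exponentially long, but both descriptions are short, and the two bounds meet.

We prove that the mere *existence* of two such descriptions makes inference tractable. Neither is given to the procedure, and the traces need not be shortest or otherwise canonical. If the bounds do not meet, the running time grows polynomially with a measure of the gap between them.

The proof relaxes the problem and then rounds. Known sampling techniques find a list of candidates such that each counterexample refutes only a small fraction of the list. For candidate invariants this is useless, as such lists exist even for unsafe systems. We therefore let each candidate carry a primal certificate as well, and let the candidates use their certificates against each other. After this change, the majority vote of the list is an exact safety proof.

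Throughout, a procedure is *efficient* if it is randomized, never gives a wrong answer, and runs in expected polynomial time with a SAT oracle. Our contributions are as follows.

1. We give an efficient procedure that proves the safety of every finite-state system having a primal-dual pair of polynomial size and gap (Theorem 3.6). At gap zero it also handles Horn clauses (Theorem 3.10).
2. We prove that black-box procedures need time linear in the gap. We also prove that procedures limited to Hoare queries and bounded model checking need exponential time already at gap zero (Theorems 4.1 and 4.2).
3. We extend the main theorem to safety and termination over linear integer arithmetic (Theorems 5.1 and 5.2).
4. We give an efficient procedure for backwards fenced invariants with a short DNF (Theorem 6.1). The bound of Feldman and Shoham [10], for a deterministic algorithm, also depends on the CNF size.
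5. We give an efficient procedure for succinct well-founded games in which the winner and winning moves at all positions have small circuits (Theorem 7.2).

Section 2 presents the sampling procedure, and Section 3 proves the main theorem. Section 4 contains the lower bounds. Sections 5, 6 and 7 treat arithmetic, fenced invariants and games. Section 8 discusses related work.

## 2 Approximate Witnesses for a Lagrangian

This section recasts a technique from exact learning and succinct zero-sum games [3, 4, 12] as a primal-dual procedure. The technique is not new, but we prove the form that we need. The size of a circuit is the length of its description, and the numerical parameters of our procedures are given in unary.

### 2.1 Witnesses

We use Lagrangians $L\colon X\times Y\to\{-1,1\}$ and say that $x$ *refutes* $y$ if $L(x,y)=-1$. As in [22], a *positive witness* is an element of $Y$ that nothing refutes.

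**Definition 2.1.** A list $y_1,\dots,y_m\in Y$ is an *$\varepsilon$-witness* if each $x\in X$ refutes at most $\varepsilon m$ of its entries. ∎

**Example 2.2.** Take the system $0\to1\to\dots\to N$, where $0$ is initial and $N$ is bad. Let $Y$ consist of the predicates $s\le a$ for $0\le a<N$, and let a transition refute the predicates that it leaves. Each transition refutes exactly one predicate. Thus $Y$ itself is a $(1/N)$-witness, although the system is unsafe. ∎

### 2.2 A Sampling Primal-Dual Procedure

Assume $Y=\{0,1\}^p$ and $|X|\le2^q$. A *checker* is a deterministic polynomial-time procedure with a SAT oracle. It receives a list of $m$ elements of $Y$. It either accepts, or returns a circuit computing $L(x,\cdot)$ for some $x$ that refutes more than $\varepsilon m$ entries.

If $L$ is computed by a given circuit, the oracle can search for such an $x$. This *standard checker* accepts exactly the $\varepsilon$-witnesses.

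**Algorithm 1** (Sampling primal-dual procedure)

```
α ← ∅;  m ← ⌈6(q+1)/ε⌉
while true do
    let V = { y ∈ Y | no x ∈ α refutes y }
    if V = ∅ then return (P, α)
    β ← m independent uniform samples from V
    if the checker accepts β then return (D, β)
    α ← α ∪ {x}, where x is supplied by the checker
```

The set $V$ is represented by a circuit. We sample from it using the following result.

**Theorem 2.3** (Bellare, Goldreich and Petrank [1]). *Given a satisfiable circuit, an exactly uniform satisfying assignment can be generated in expected polynomial time with a SAT oracle.* ∎

**Theorem 2.4.** *Algorithm 1 performs $O(p/\varepsilon)$ iterations in expectation. Its expected time is polynomial in $p$, $q$, $1/\varepsilon$ and the time of the checker. If $L$ has a positive witness, it returns an accepted list.*

*Proof.* Fix an iteration, and call $x$ *light* if it refutes less than an $\varepsilon/2$ fraction of $V$. By the Chernoff bound, a given light $x$ refutes more than $\varepsilon m$ samples with probability at most $e^{-\varepsilon m/6}\le e^{-q-1}$. So with probability at least $1/2$ no light $x$ does. In that case the iteration either returns or multiplies $|V|$ by at most $1-\varepsilon/2$.

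After more than $2p/\varepsilon$ such reductions, $V$ is empty. The number of iterations therefore has expectation $O(p/\varepsilon)$ and an exponentially decreasing tail. The $i$-th iteration takes expected time polynomial in $i$ and the stated parameters, which gives the time bound. A positive witness never leaves $V$, which gives the last claim. ∎

## 3 Lagrangian for Safety Verification with a Bounded Gap

This section defines primal-dual pairs and proves the main theorem. The central step is a Lagrangian whose approximate witnesses can be rounded to exact proofs.

### 3.1 Problem Setting

A transition system $\mathbb T=(\mathit{Init},\to,\mathit{Bad})$ has states $\{0,1\}^n$ and is given by three circuits. A *predicate language* $\mathbb P$ is a circuit with $b+n$ inputs, through which each $b$-bit string $P$ describes a set of states. We write $P\in\mathbb P$ for such a string and $s\in P$ for membership in its set. For example, a universal circuit gives the language of all circuits up to a given size.

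**Definition 3.1** ([21]). A set $H$ of states is a *safe $k$-inductive invariant* if:

1. every state reachable in fewer than $k$ transitions is in $H$;
2. if $s_1\to\dots\to s_k\to t$ and $s_1,\dots,s_k$ are distinct states of $H$, then $t\in H$; and
3. $H\cap\mathit{Bad}=\emptyset$. ∎

For $k=1$ this is an ordinary safe inductive invariant. For any $k$ it proves safety, because a shortest trace leaving $H$ would violate (1) or (2). When $H$ is a circuit, each condition is one SAT query.

The counterexamples of ICE learning are of three kinds:

- $\mathsf{init}(s)$ refutes $P$ if $s\in\mathit{Init}$ and $s\notin P$.
- $\mathsf{bad}(s)$ refutes $P$ if $s\in\mathit{Bad}$ and $s\in P$.
- $\mathsf{step}(s,t)$ refutes $P$ if $s\to t$, $s\in P$ and $t\notin P$.

We call these *examples*. A predicate is a safe inductive invariant exactly when no example refutes it.

### 3.2 Primal-Dual Pairs

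An invariant shows that the states outside it can be excluded. Its primal counterpart shows that certain states cannot be, by refuting every attempt to exclude them.

**Definition 3.2.** A *primal-dual pair* for $\mathbb T$ and $\mathbb P$ consists of a safe inductive invariant $I\in\mathbb P$ and a *primal certificate* $(U,\rho)$. Here $U$ is a circuit describing a set of states, and the *response* $\rho$ is a circuit such that
$$\rho(s,P)\text{ is an example refuting }P\qquad\text{for all }P\in\mathbb P\text{ and }s\in U\setminus P .$$
The *size* of the pair is the size of $(U,\rho)$. Its *gap* is the largest number of states on a simple path of $\mathbb T$ that lies within $I\setminus U$. ∎

Every safe inductive invariant in $\mathbb P$ contains $U$. This is weak duality, and the gap is zero exactly when $U=I$. Any invariant forms a pair with $U=\emptyset$, possibly with an exponential gap.

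Traces are the main source of primal certificates. A *trace circuit* for $U$ is a circuit $\tau(s,i)$, with $0\le i\le2^\ell$ written in binary, that satisfies three conditions for all $s\in U$:

- $\tau(s,0)\in\mathit{Init}$;
- $\tau(s,2^\ell)=s$; and
- for each $i<2^\ell$, either $\tau(s,i)\to\tau(s,i+1)$ or $\tau(s,i)=\tau(s,i+1)$.

**Lemma 3.3.** *A trace circuit $\tau$ for $U$ yields a response of size polynomial in $|\tau|+|\mathbb P|$.*

*Proof.* Let $s\in U\setminus P$. If $\tau(s,0)\notin P$, return $\mathsf{init}(\tau(s,0))$. Otherwise, $\ell$ steps of binary search find $i$ with $\tau(s,i)\in P$ and $\tau(s,i+1)\notin P$. These two states differ, so they form a transition that refutes $P$. ∎

**Example 3.4.** The system of Section 1 has the trace circuit $\tau((a,x,y),i)=(a,\min(i,x),a\cdot\min(i,x))$. For any property that it satisfies, it therefore has a small pair of gap zero.

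For a program with a control-flow graph, it suffices that $U$ and $I$ agree at a set of locations meeting every cycle. A path in $I\setminus U$ then visits no location twice, so the gap is at most the number of locations. ∎

**Example 3.5.** The states of $U$ need not be reachable. Suppose that $\mathbb P$ is closed under intersection, has height $h$, and contains a safe inductive invariant.

Start with the least predicate $I_0$. While some $\mathsf{init}$ or $\mathsf{step}$ example $e_i$ refutes $I_{i-1}$, let $t_i$ be the state that it shows to be missing. Let $I_i$ be the least predicate containing $t_1,\dots,t_i$. Within $h$ steps this reaches the least inductive invariant $I$ in $\mathbb P$.

A predicate $P\not\supseteq I$ omits some $t_i$. For the first such $i$ we have $P\supseteq I_{i-1}$, so $e_i$ refutes $P$. Trying these examples in turn is a response for $U=I$. Hence domains of polynomial height, such as that of Houdini [11], have small pairs of gap zero whenever they prove safety. ∎

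We can now state the main result.

**Theorem 3.6.** *There is an efficient procedure that, given $\mathbb T$, $\mathbb P$, $r$ and $g$, does one of the following:*

- *it returns a circuit describing a safe $(g+1)$-inductive invariant of $\mathbb T$; or*
- *it reports, correctly, that there is no primal-dual pair of size at most $r$ and gap at most $g$.*

The invariant returned is a majority vote of predicates from $\mathbb P$. Unknown parameters can be found by trying increasing values.

**Corollary 3.7.** *Suppose that $\mathbb T$ is safe, and that its set of reachable states has a circuit and a trace circuit of size at most $r$. Given only $\mathbb T$, a safe inductive invariant can be found in expected time polynomial in $|\mathbb T|+r$ with a SAT oracle.*

*Proof.* For $t=1,2,\dots$, apply Theorem 3.6 with $g=0$ and the language of circuits of size at most $t$. Take the size bound that Lemma 3.3 gives for circuits $U$ and $\tau$ of size $t$. The run with $t=r$ cannot report failure. ∎

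### 3.3 The Lagrangian

Put $k=g+1$. Let $Y$ consist of all triples $(I,U,\rho)$ with $I\in\mathbb P$ and $(U,\rho)$ of size at most $r$, whether or not they form a pair. They are encoded in $O(b+r)$ bits, with ill-formed strings denoting a fixed triple. The set $X$ consists of four kinds of *tests*.

| Test | It refutes $(I,U,\rho)$ when |
|---|---|
| an example $e$ | $e$ refutes $I$ |
| $\mathsf{path}(s_1,\dots,s_k)$ | $s_1\to\dots\to s_k$ is a simple path within $I\setminus U$ |
| $\mathsf{challenge}(s,P)$, for $P\in\mathbb P$ | $s\in U\setminus P$ and $\rho(s,P)$ does not refute $P$ |
| $\mathsf{attack}(s,\rho')$, for $\rho'$ of size at most $r$ | $\rho'(s,I)$ refutes $I$ |

Call the resulting Lagrangian $L_{\mathrm{gap}}$. It is computed by a circuit of polynomial size, and a test takes $O(kn+b+r)$ bits.

The first three kinds of tests say precisely that the triple is a pair of gap at most $g$. No attack succeeds against a safe inductive invariant. So the positive witnesses of $L_{\mathrm{gap}}$ are exactly the pairs sought in Theorem 3.6.

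Attacks are thus redundant for exact witnesses, but they matter for approximate ones. A single attack can refute many candidates, using a different example for each. They play the role that cutting planes play in integer programming.

For a list $(I_j,U_j,\rho_j)_{j=1}^m$, define
$$f(s)=\frac{|\{j: s\in I_j\}|}{m},\qquad u(s)=\frac{|\{j:s\in U_j\}|}{m}.$$

**Lemma 3.8.** *Every $\varepsilon$-witness for $L_{\mathrm{gap}}$ has the following properties.*

- (W1) *If $s$ is initial, then $f(s)\ge1-\varepsilon$.*
- (W2) *If $s$ is bad, then $f(s)\le\varepsilon$.*
- (W3) *If $s\to t$, then at most $\varepsilon m$ indices $j$ have $s\in I_j$ and $t\notin I_j$.*
- (W4) *A simple path with $k$ states lies within $I_j\setminus U_j$ for at most $\varepsilon m$ indices $j$.*
- (W5) *Every state $s$ satisfies $u(s)\le2\varepsilon$ or $f(s)\ge1-2\varepsilon$.*

*Proof.* Properties (W1)–(W4) restate the bound for examples and path tests. For (W5), let
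$$A=\{i:s\in U_i\},\qquad B=\{j:s\notin I_j\},$$
and consider $(i,j)\in A\times B$. If $\rho_i(s,I_j)$ refutes $I_j$, then $\mathsf{attack}(s,\rho_i)$ refutes entry $j$. Otherwise, $\mathsf{challenge}(s,I_j)$ refutes entry $i$.

For fixed $i$, the first case occurs for at most $\varepsilon m$ indices $j$. For fixed $j$, the second occurs for at most $\varepsilon m$ indices $i$. Hence
$$|A|\,|B|\;\le\;\varepsilon m\,(|A|+|B|)\;\le\;2\varepsilon m\max(|A|,|B|),$$
and so $\min(|A|,|B|)\le2\varepsilon m$. ∎

### 3.4 Rounding

By (W3), $f$ drops by at most $\varepsilon$ along a transition. In Example 2.2 these losses add up along a long path. Properties (W4) and (W5) prevent this by restoring $f$ to nearly $1$ within every $k$ steps.

**Lemma 3.9.** *If a list satisfies (W1)–(W5) with $\varepsilon=1/(8k)$, then $H=\{s:f(s)\ge1/2\}$ is a safe $k$-inductive invariant.*

*Proof.* By (W1) and (W3), a state reachable in fewer than $k$ transitions has $f\ge1-k\varepsilon=7/8$. By (W2), no bad state is in $H$.

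Now let $s_1\to\dots\to s_k\to t$, where $s_1,\dots,s_k$ are distinct states of $H$. At least $m/2$ of the sets $I_j$ contain $s_1$. By (W3), at most $(k-1)\varepsilon m$ of these omit one of $s_2,\dots,s_k$. By (W4), at most $\varepsilon m$ of the remaining indices have $U_j$ disjoint from $\{s_1,\dots,s_k\}$. Therefore
$$u(s_1)+\dots+u(s_k)\;\ge\;\tfrac12-k\varepsilon\;=\;\tfrac38 .$$

It follows that some $s_i$ has $u(s_i)\ge3\varepsilon$, and (W5) gives $f(s_i)\ge1-2\varepsilon$. The state $t$ is at most $k$ transitions from $s_i$, so
$$f(t)\;\ge\;1-(k+2)\varepsilon\;\ge\;\tfrac58 .$$
Thus $t\in H$. ∎

*Proof of Theorem 3.6.* Run Algorithm 1 on $L_{\mathrm{gap}}$ with $\varepsilon=1/(8k)$ and the standard checker. By Theorem 2.4, it takes expected polynomial time. If it returns $(\mathtt P,\alpha)$, there is no positive witness, and hence no pair with the given bounds. Otherwise it returns an $\varepsilon$-witness. By Lemmas 3.8 and 3.9, the majority vote of its predicates is the required invariant. ∎

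### 3.5 A More Abstract View

At gap zero, the argument uses only that each constraint inspects few states. A *local constraint system of width $w$* is given by two circuits. The first maps each $x\in\{0,1\}^q$ to $w$ states. The second decides whether $x$ refutes a set, given $x$ and the membership of those states in the set. A *solution* is a set that no $x$ refutes.

Systems of constrained Horn clauses over bit-vectors, including nonlinear clauses, have this form. Several unknown predicates are merged into one by tagging their arguments.

**Theorem 3.10.** *Suppose that a local constraint system has a solution $I\in\mathbb P$, and that there is a circuit $\rho$ of size at most $r$ such that $\rho(s,P)$ refutes $P$ for all $P\in\mathbb P$ and $s\in I\setminus P$. Given the system, $\mathbb P$ and $r$, a circuit describing a solution can be found efficiently.*

*Proof.* Use candidates $(I,\rho)$ with $U=I$. The tests are the constraints, challenges and attacks. Compute an $\varepsilon$-witness for $\varepsilon=1/(8w)$, and let $H$ be its majority vote.

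The proof of (W5) applies with $u=f$. So at each state, at most $2\varepsilon m$ entries disagree with $H$. Fix a constraint $x$. Since $2\varepsilon w+\varepsilon<1$, some entry is not refuted by $x$ and agrees with $H$ on all $w$ states of $x$. Hence $x$ does not refute $H$. ∎

## 4 Lower Bounds for Black-Box Procedures

This section shows that the dependence on the gap is necessary, and that the usual kind of SAT query cannot achieve Theorem 3.6.

A *black-box procedure* knows $\mathit{Init}$ and $\mathit{Bad}$, and may use randomness and unlimited computation. It learns about $\to$ only by asking whether circuits containing $\to$-gates are satisfiable. Its *cost* is the total number of such gates in its queries. It is *sound* if it never declares an unsafe system safe.

The procedure of Theorem 3.6 is of this kind, since both the checker and the sampler of [1] use their circuits only inside oracle queries. We say that a procedure *handles a family within cost $t$* if it declares each member safe within that cost with probability at least $1/2$.

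### 4.1 Dependence on the Gap

**Theorem 4.1.** *For every power of two $g\ge2$, there is a family of safe systems on $O(\log g)$ bits with the following properties. Each member has a pair of gap at most $g$, with language and size polynomial in $\log g$. Every sound black-box procedure that handles the family within cost $t$ has $t\ge g/4$.*

*Proof.* Let $z$ be a $g\times g$ Boolean matrix, indexed from $0$. The system $\mathbb T_z$ has states $(x,y)$ with $0\le x\le g$ and $0\le y<g$. A state is initial if $x=0$ and bad if $x=g$. When $x<g$ and $z_{x,y}=1$, there is a transition $(x,y)\to(x+1,y')$ for every $y'$.

The family consists of those $\mathbb T_z$ for which $z$ has a zero row $a$. The invariant $x\le a$, together with $U=\emptyset$, is a pair of gap at most $g$.

Choose $y_0,\dots,y_{g-1}$ and $a$ independently and uniformly from $\{0,\dots,g-1\}$. Let $z$ have ones exactly at the entries $(x,y_x)$, and obtain $z'$ by clearing $(a,y_a)$. Then $\mathbb T_z$ is unsafe, while $\mathbb T_{z'}$ is in the family.

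Fix the random bits of the procedure, and stop it before its cost exceeds $t$. For each satisfiable query in the run on a matrix $v$, evaluate the query on its least satisfying assignment. Let $E(v)$ be the set of matrix entries read in these evaluations, so that $|E(v)|\le t$.

If the runs on $z$ and $z'$ differ, then some query made in both is satisfiable in exactly one. In that case $(a,y_a)\in E(z)\cup E(z')$. Since $a$ is independent of $z$, membership in $E(z)$ has probability at most $t/g$. Since $y_a$ is independent of $(a,z')$, the same holds for $E(z')$.

The run on $z$ never declares safety. So the run on $z'$ does with probability at most $2t/g$. ∎

**Remark.** Replace $z$ by the truth table of $\neg\varphi(x,y)$ for a formula $\varphi$. The system is then safe exactly when $\exists x\forall y.\,\varphi$, in the spirit of the hardness proof in [8]. So even without the black-box restriction, a sound procedure polynomial in $\log g$ would give $\Sigma_2^P\subseteq\mathrm{RP}^{\mathrm{NP}}$. ∎

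### 4.2 Positive Queries

Call a query *positive* if it has the form $\psi\wedge\bigwedge_i(s_i\to t_i)$, where $\psi$ does not mention $\to$. Hoare queries, bounded model checking and $k$-induction checks are all positive. This covers ICE learning, PDR and interpolation as they are modeled in [8].

**Theorem 4.2.** *For every $n$, there is a family of safe systems on $n$ bits with the following properties. Each member has a pair of gap zero, with language and size polynomial in $n$. Every sound black-box procedure that handles the family within cost $t$ using only positive queries has $t\ge(2^n-1)/2$.*

*Proof.* Let $N=2^n-1$, and delete the transition $a\to a+1$ from the system of Example 2.2. The reachable set is $s\le a$, and $\min(s,i)$ is a trace circuit for it. Lemma 3.3 gives the pair.

Fix the random bits, and run the procedure up to cost $t$ on the intact, unsafe system. Choose a satisfying assignment for each satisfiable query. These assignments use at most $t$ transitions in total.

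Deleting any other transition keeps these queries satisfiable. By positivity, it also keeps the other queries unsatisfiable. For uniform $a$, the run therefore changes with probability at most $t/N$. ∎

Our procedure escapes this bound through its challenge tests, which can ask whether a claimed transition is *absent*. Checking the primal side thus gives an exponential advantage.

## 5 Lagrangians for Linear Integer Arithmetic

This section extends Theorem 3.6 to infinite-state systems. The observation we need is that (W1)–(W5) hold everywhere once they hold on a box whose size does not depend on $m$.

### 5.1 Safety

States are now vectors in $\mathbb Z^d$. A *formula* is a Boolean combination of linear inequalities and linear congruences modulo a number $M$ that is part of the input. All coefficients, and $M$, are written in binary. The system $\mathbb T$ is given by formulas.

Fix a constant $c\ge1$. An *arithmetic pair of size $r$* is defined as in Definition 3.2, with two changes:

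- The language $\mathbb P$ consists of the formulas of at most $r$ bits, and $U\in\mathbb P$.
- The response is a program of at most $r$ bits that halts within $rN^c$ steps on inputs of length $N$.

**Theorem 5.1.** *There is an efficient procedure that, given $\mathbb T$, $r$ and $g$, either returns a safe $(g+1)$-inductive invariant, as a majority of formulas, or correctly reports that there is no arithmetic pair of size $r$ and gap at most $g$.*

*Proof.* Use $L_{\mathrm{gap}}$, cutting off every program at its time bound. Restrict the states named in tests to the box $[-2^n,2^n]^d$, with $n$ chosen below. Responses may return examples outside the box, but the Lagrangian is still computable in polynomial time. Every pair with the given bounds is a positive witness. By Lemma 3.8, an $\varepsilon$-witness satisfies (W1)–(W5) on the box.

Suppose that one of these properties fails outside the box. The failure involves at most $k+1$ states, hence $D\le(k+1)d$ integers. It is determined by the truth values of the atoms in $\mathbb T$, the $I_j$ and the $U_j$, and of the coordinate comparisons that express distinctness.

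Fix these truth values and the residue vector $v$ modulo $M$, and substitute $x=Mx'+v$. We obtain a feasible system of integer linear inequalities in $D$ variables, all of whose solutions give failures. Its coefficients are bounded by a number $C$ with $\log C$ polynomial in $|\mathbb T|+r+g$.

An integer-feasible system $Ax\le a$ in $D$ variables has an integer solution with entries at most $(D+1)\Delta$ in absolute value, where $\Delta$ bounds the subdeterminants of $[A\;a]$ [20, Theorem 17.1]. We may take $\Delta=(D+1)!\,C^{D+1}$, whatever the number of inequalities.

We can therefore choose a polynomial $n$, before choosing $m$, such that every failure implies a failure in the box. Then (W1)–(W5) hold on all of $\mathbb Z^d$. Lemma 3.9, whose proof does not use finiteness, completes the argument. ∎

### 5.2 Termination

For a finite set $R$ of integer affine functions, write $s\succ_Rt$ if $\lambda(s)>\max(0,\lambda(t))$ for some $\lambda\in R$. By the theorem of Podelski and Rybalchenko [19], $\mathbb T$ terminates if $s\succ_R t$ holds whenever $s$ is reachable and $s\to^+t$.

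As in [22, Section 5.3], these pairs $(s,t)$ are the reachable states of a system $\mathbb T^{(2)}$. Its initial states are the $(s,t)$ with $s\in\mathit{Init}$ and $s\to t$. When $t\to t'$, it moves from $(s,t)$ to both $(s,t')$ and $(t,t')$. We give it no bad states.

**Theorem 5.2.** *Suppose that $\mathbb T^{(2)}$ has an arithmetic pair of size $r$ and gap at most $g$ whose invariant is contained in $\succ_R$, for some $R$ of at most $r$ bits. Given $\mathbb T$, $r$ and $g$, one can efficiently find a set $R'$ and a $(g+1)$-inductive invariant of $\mathbb T^{(2)}$ contained in $\succ_{R'}$.*

*Proof.* Add $R$ to each candidate. Replace the $\mathsf{bad}$ tests by tests $(s,t)$ that refute a candidate when $(s,t)\in I$ and $s\not\succ_Rt$. This condition is a Boolean combination of linear atoms. So the proof of Theorem 5.1 extends the bound for these tests, together with (W1) and (W3)–(W5), to all states.

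Lemma 3.9 shows that $H$ is $(g+1)$-inductive. A state of $H$ lies in at least half of the $I_j$, and its test refutes at most $\varepsilon m$ entries. It therefore lies in some $\succ_{R_j}$. Take $R'=\bigcup_jR_j$. ∎

The ranking functions need no primal certificate. They are combined by union, which is the semilattice structure identified in [22].

## 6 Lagrangian for Fenced Invariants

This section considers another form of primal evidence for systems on $\{0,1\}^n$. A set $I$ is *backwards $k$-fenced* [9] if every state outside $I$ that differs in one bit from a state of $I$ reaches a bad state within $k$ transitions.

**Theorem 6.1.** *Suppose that $\mathbb T$ has a backwards $k$-fenced safe inductive invariant $I$ with a DNF of at most $r$ terms. Given $\mathbb T$, $k$ and $r$, a circuit describing a safe inductive invariant can be found efficiently.*

*Proof.* Let $Y$ be the DNFs with at most $r$ terms, and let $X$ be the states. A state refutes a DNF if the DNF disagrees with $I$ there. Then $I$ is a positive witness. We cannot evaluate this Lagrangian directly, but Theorem 2.4 requires only a checker.

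Put $\varepsilon=1/(r+2)^2$. Given a list of $m$ DNFs, write $a\sim s$ if more than $\varepsilon m$ entries have a term containing both $a$ and $s$. The checker maintains a list $A$ of states of $I$, initially empty, and the set
$$H=\{s: a\sim s\text{ for some }a\in A\}.$$
It repeats the following steps.

1. If some $s\in H$ reaches a bad state within $k$ transitions, then $s\notin I$. More than $\varepsilon m$ entries contain $s$, so return $s$ as the test.
2. Otherwise, if $H$ contains the initial states and is closed under transitions, accept. By step 1, $H$ is safe.
3. Otherwise, take $s\notin H$ that is initial or is a successor of a state of $H$. We show below that $s\in I$. If more than $\varepsilon m$ entries omit $s$, return $s$ as the test. If not, append $s$ to $A$.

Whenever a test is returned, its membership in $I$ is known, so a circuit for $L(s,\cdot)$ is available.

To justify step 3, it suffices to show that $H\subseteq I$ at that point. Suppose that $a\sim s'$ with $a\in A$. A term containing $a$ and $s'$ contains every shortest path between them in the Hamming cube, so such a path lies in $H$. It starts in $I$. If it left $I$, the first state outside $I$ would reach a bad state within $k$ transitions, and step 1 would have applied.

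Finally, $A$ never reaches length $r+1$. If it did, each entry would either omit a state of $A$ or have two of them in one term. Each state of $A$ is omitted by at most $\varepsilon m$ entries. Any two share a term in at most $\varepsilon m$ entries, because the later one was outside $H$ when it was added. This would give
$$m\le\Big(r+1+\tbinom{r+1}{2}\Big)\varepsilon m<m .$$
So the checker runs in polynomial time, and Theorem 2.4 applies. ∎

Reversing the transitions and exchanging initial and bad states gives the same result for forwards fenced invariants with a short CNF. The bound of [10] depends on both the DNF size and the CNF size, and the difference can be exponential. For instance, $\bigvee_{i\le\ell}(p_i\oplus q_i)$ has a DNF with $2\ell$ terms but needs $2^\ell$ clauses.

## 7 Lagrangian for Games and Fixed-Point Logic

This section treats problems in which both players make choices. Winning moves are not unique, so a vote among them is meaningless. We vote on the winner and take the union of the proposed moves, as in the strategy skeletons of Farzan and Kincaid [7].

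A *succinct well-founded game* has positions $\{0,1\}^n$. Circuits give the owner $o(s)\in\{\exists,\forall\}$, the move relation $\to$, and a binary height that every move decreases. A player who cannot move loses. Plays may be exponentially long, and a position may have exponentially many moves.

Write $\mathrm{win}(s)$ for the winner from $s$. A *perfect solution* is a pair of circuits $(W,\sigma)$ such that $W=\mathrm{win}$ and $\sigma(s)$ is a winning move whenever $\mathrm{win}(s)=o(s)$.

**Definition 7.1.** Let $H$ map positions to players, and let $\Sigma$ be a finite set of maps on positions. The pair $(H,\Sigma)$ is *consistent at $s$* if:

1. when $H(s)=o(s)$, some $\sigma\in\Sigma$ satisfies $s\to\sigma(s)$ and $H(\sigma(s))=o(s)$; and
2. when $H(s)\ne o(s)$, no move $s\to t$ has $H(t)=o(s)$. ∎

By induction on height, consistency at all positions below a given height implies $H=\mathrm{win}$ on those positions. Consistency everywhere is therefore a certificate, and one SAT query checks it.

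**Theorem 7.2.** *Suppose that a succinct well-founded game has a perfect solution of size at most $r$. Given the game and $r$, circuits $(H,\Sigma)$ consistent at every position can be found efficiently.*

*Proof.* Let $Y$ be the pairs $(W,\sigma)$ of size at most $r$, and let $X$ be the positions. A position $s$ refutes $(W,\sigma)$ if $W(s)\ne\mathrm{win}(s)$, or if $\mathrm{win}(s)=o(s)$ and $\sigma(s)$ is not a winning move. A perfect solution is a positive witness. We construct a checker for $\varepsilon=1/3$.

Given a list, let $H$ be the majority of the $W_j$, with a fixed rule for ties, and let $\Sigma=\{\sigma_1,\dots,\sigma_m\}$. Accept if this pair is consistent everywhere. Otherwise, use binary search with the oracle to find an inconsistent position $s$ of least height.

Then $H=\mathrm{win}$ on all successors of $s$. So one query determines $\mathrm{win}(s)$, and $H$ decides which moves from $s$ are winning. This gives a circuit for $L(s,\cdot)$.

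If $H(s)\ne\mathrm{win}(s)$, then $s$ refutes at least half of the list. If $H(s)=\mathrm{win}(s)$, then condition (2) holds at $s$, so condition (1) fails. In that case the owner wins but no $\sigma_j(s)$ is a winning move, and $s$ refutes the whole list. ∎

**Remark 7.3.** Fixed-point formulas over bit-vectors reduce to succinct parity games. These become well-founded games when counters are added, following the idea of [2].

For a game with $N$ positions, give each priority $i$ a counter starting at $N$. On visiting priority $i$, if its counter is zero, end the play in favor of the player whom $i$ favors. Otherwise, decrement that counter and reset those of smaller priorities. The counters decrease lexicographically, which gives a height.

The winner is unchanged. Indeed, the winner of the parity game has a positional winning strategy [6]. If counter $i$ runs out under that strategy, the play contains a cycle with largest priority $i$, so $i$ favors that player. Theorem 7.2 thus covers alternating fixed points, but $r$ must then bound a perfect solution of the game *with counters*. ∎

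## 8 Related Work and Concluding Remarks

The Lagrangian framework, including its account of disjunctive well-foundedness and strategy skeletons as semilattices, is due to Tsukada et al. [22]. There, a duality gap is either present or absent, and its presence forces divergence. Our gap is a different, quantitative notion that governs running time. Primal-dual Houdini [18] also advances on both sides, with a guarantee of progress rather than a polynomial bound.

The closest results on invariant inference are those of Feldman and coauthors [8, 9, 10]. Theorem 3.6 applies to arbitrary circuits and to exponential diameter, under a hypothesis different from their fence condition. Theorem 6.1 keeps their hypothesis and improves the dependence on the invariant, at the price of randomization. Vardhan and Viswanathan [23] learn regular fixed points after annotating states with counters that make the fixed point unique. Theorem 3.6 needs no canonical annotation, and its procedure need not recover the invariant whose existence it assumes.

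Sampling consistent hypotheses with an NP oracle and taking their majority is due to Bshouty et al. [3]. Cai [4] used such sampling to play candidates against each other, and Fortnow et al. [12] used it to approximate succinct zero-sum games. Section 2 follows these works. Settling a dispute by binary search is standard in refereed computation [5], and Hirahara [14] studies the identification of an honest oracle among many. The new ingredients here are the primal-dual pair and its gap, the Lagrangian $L_{\mathrm{gap}}$, and the rounding of its approximate witnesses to exact invariants.

Theorem 7.2 is closer to earlier work. It combines the use of self-reducibility by Köbler and Watanabe [16] with the learning of Skolem functions using an NP oracle, which Juba and Meel [15] study for functional synthesis.

Our results are complexity bounds. The procedures have not been implemented, their SAT queries are large, and the procedure of Theorem 3.6 does not produce error traces for unsafe systems. One question left open is whether a response can be replaced by a weaker primal certificate: a predecessor function with an arbitrary decreasing rank, as in incorrectness logic [17]. Such a certificate does not support binary search, so our proof does not apply to it.
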